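# Exact Reconstruction of Quantized Unknown Inputs of Square Discrete-Time Linear Systems: Delay per Bit and Lehmer's Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how long the output of a square discrete-time linear system with unknown initial state must be observed before an unknown input with entries in $\{0,\dots,q\}$ is known exactly. The system is minimal, invertible and of order $n$, and none of its transmission zeros is $0$ or a root of unity. The zeros may otherwise be minimum phase (MP), non-minimum phase (NMP), or on the unit circle. Without noise, a delay of $O(n(\log 3n)^3\log(2nq))$ always suffices, with an absolute constant. For single-input systems with noise of size $q^{-\varepsilon}$, we determine the exact delay per bit as $q\to\infty$ in terms of the Mahler measures of the zeros. A family of systems built from Lehmer's polynomial needs more than $4.269\,n$ steps per bit in this limit. Finally, the noise-free bound can be improved to $O(n\log(2nq))$ for all systems in the class if and only if Lehmer's conjecture is true.

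## 1 Introduction

Unknown inputs have to be recovered from measured outputs in fault diagnosis, attack detection and equalization. The difficulty comes from the transmission zeros, since each zero allows a nonzero input to be hidden by a suitable initial state. Many of these inputs are digital, however, and a hidden signal must then take integer values. We ask how much this helps, and how short the delay can be made.

The classical theory of inversion is due to Sain and Massey [2] and Moylan [3]. Zou and Devasia [4] and Marro and Zattoni [5] invert NMP systems approximately by using preview or delay. Naderi and Khorasani [1] estimate the MP states by an observer and the NMP states by an FIR filter, whose error decays at a rate set by the NMP zero nearest to the unit circle. They suggest that a delay of four to five times the order is usually adequate, and note that a zero on the unit circle leaves a bias for every delay. For real-valued inputs and an unknown initial state, exact recovery in finite time requires all zeros to lie at the origin [6]. Breukelman and Sandberg [7] have recently removed the unit-circle obstruction for periodic signals of known period, except at finitely many frequencies.

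The closest work on finite input alphabets is that of Dubbini, Piccoli and Bicchi [8] and Dubbini, Monge and Bicchi [9], who give conditions for left invertibility with quantized outputs. The Mahler measure of the pole of a first-order system appears in [9]. Dubbini and Monge [10] study the lattice of integer recurrences of a given length and point out a link between a density problem and Lehmer's problem. To our knowledge, the growth of the delay with the input resolution and the order has not been determined.

Our upper bounds use the Hankel determinant method of Pisot [11] together with the lattice of [10]. Related ideas for infinite sequences appear in [12,13]. Our lower bounds use Minkowski's theorem.

For minimal invertible square systems with no zero at $0$ or at a root of unity, the main contributions are the following.

1. Without noise, the input and the state are recovered exactly with a delay bounded in terms of $n$ and $q$ alone. An explicit noise margin is also given (Theorem 1 and Corollary 1).
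2. For single-input systems and noise $q^{-\varepsilon}$, the limiting delay per bit is found exactly. The same formula is an upper bound for multi-input systems (Theorem 2).
3. A uniform noise-free delay of order $n\log(2nq)$ is equivalent to Lehmer's conjecture. So is a uniform bound on the delay per bit of second-order single-input systems over all noise exponents (Theorem 3).
4. Without noise, the worst delay per bit is exactly $n$ when all zeros are NMP. It is at most $2.4649\ldots n$ when there are no reciprocal zeros, with equality attainable if $3\mid n$. With zeros on the unit circle it can exceed $4.269\,n$ if $10\mid n$ (Theorem 4).

Our delay includes the start-up transient, whereas the delay in [1] is measured after that transient. Our lower bounds therefore do not contradict the rule suggested there. They limit how far it can be strengthened to a guarantee of exact recovery.

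Section 2 formulates the problems. Section 3 develops the reconstruction scheme, Section 4 determines the delay per bit, and Section 5 treats the worst case. Section 6 contains examples.

## 2 Problem Statement

Consider the real system
$$
\mathbf S:\quad x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k)+w(k),
$$
where $x\in\mathbb R^n$, $n\ge1$, and $u,y\in\mathbb R^m$. The matrices are known and $x(0)$ is arbitrary. The input and the noise satisfy
$$
u(k)\in\{0,1,\dots,q\}^m,\qquad \|w(k)\|_\infty\le\eta ,
$$
where $q\ge1$. A $b$-bit input corresponds to $q=2^b-1$. The transmission zeros are the roots of $\det P(z)$, where
$$
P(z)=\begin{bmatrix}zI-A&-B\\ C&D\end{bmatrix}.
$$

**Assumption 1.** (i) The realization is minimal. (ii) $\det P\not\equiv0$. (iii) No zero is $0$ or a root of unity.

We write $p$ for the monic scalar multiple of $\det P$, and $\nu\le n$ for its degree.

**Definition 1.** The *reconstruction delay* $d(\mathbf S,q,\eta)$ is the least $d$ such that $y(0),\dots,y(d)$ determine $u(0)$ for every initial state, input and noise as above. It is $\infty$ if there is no such $d$.

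The estimator may be any function of the data.

**Problem 1.** Bound the delay independently of the location of the zeros.

**Problem 2.** Determine the growth of the delay with the number of bits, for a given system and in the worst case.

All logarithms are to base $2$. The forward shift is denoted by $\sigma$, and we set $0^0=1$. An integer polynomial is *primitive* if its coefficients have no common factor. The *Mahler measure* of $f=f_r\prod_j(z-\beta_j)$ is
$$M(f)=|f_r|\prod_j\max(1,|\beta_j|).$$
For an algebraic number $\alpha$, $M(\alpha)$ is the measure of its primitive minimal polynomial. The roots of that polynomial are the *conjugates* of $\alpha$. Put
$$
\mu_h=\min\{\log M(\alpha):\ \deg\alpha\le h,\ \alpha\neq0,\ \alpha\text{ not a root of unity}\},\qquad \mu=\inf_h\mu_h .
$$
Then $0<\mu_h\le1$. *Lehmer's conjecture* is the open assertion that $\mu>0$. The smallest known measure above $1$ is $\lambda_L=1.17628\ldots$. It belongs to the irreducible polynomial [14]
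$$
L(z)=z^{10}+z^9-z^7-z^6-z^5-z^4-z^3+z+1,
$$
which has $\lambda_L$ as a root and eight roots on the unit circle.

We use the following facts. For (F1)–(F3), see [17].

- **(F1)** $M$ is multiplicative and $M(f(z^j))=M(f)$. Also, $M(f)$ is at most the Euclidean norm of the coefficient vector of $f$.
- **(F2)** Only finitely many integer polynomials have bounded degree and bounded measure. A nonzero integer polynomial has $M\ge1$. Equality holds exactly when the leading coefficient is $\pm1$ and every root is $0$ or a root of unity.
- **(F3)** (Minkowski) A compact symmetric convex set in $\mathbb R^g$ whose volume is at least $2^g$ times the covolume of a lattice contains a nonzero lattice point.
- **(F4)** (Dobrowolski [15]) $\mu_h\ge c/(\log 3h)^3$ for an absolute constant $c>0$.
- **(F5)** (Smyth [16]) If $\alpha\ne0$ and $1/\alpha$ is not a conjugate of $\alpha$, then $M(\alpha)\ge\lambda_S$. Here $\lambda_S=1.32471\ldots$ is the real root of $z^3-z-1$.

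## 3 Exact Input and State Reconstruction

In this section, we solve Problem 1. We first reduce it to a question about integer sequences that nearly satisfy a real recurrence. We then show that such a sequence satisfies an integer recurrence exactly, and that this limits its length.

### 3.1 Reduction to integer sequences

**Definition 2.** An *ambiguity on $[0,d]$ at time $k_0$* is a noise-free trajectory whose input $v$ is integer valued, with $v(k_0)\ne0$, and whose input and output $e$ satisfy
$$\|v(k)\|_\infty\le q,\qquad \|e(k)\|_\infty\le2\eta,\qquad 0\le k\le d.$$

The record $y(0),\dots,y(d)$ always determines $u(k_0)$ if and only if no such ambiguity exists. Indeed, the difference of two experiments with the same record and different $u(k_0)$ is an ambiguity. Conversely, given an ambiguity with initial state $\xi$, take the positive and negative parts of $v$ as inputs, $\xi$ and $0$ as initial states, and $-e/2$ and $e/2$ as noises. The two records coincide.

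**Lemma 1.** *Let Assumption 1(i),(ii) hold and let $d\ge n$.*

*(a) There is a polynomial matrix $N$ of degree at most $n$, depending only on $\mathbf S$, such that every noise-free trajectory with input $v$ and output $e$ satisfies*
$$
p(\sigma)v(k)=N(\sigma)e(k),\qquad 0\le k\le d-n. \tag{1}
$$

*(b) Let $m=1$. There is a constant $c'_{\mathbf S}$ with the following property. If a real sequence $v$ on $[0,d]$ satisfies $|p(\sigma)v(k)|\le\delta$ for $0\le k\le d-n$, then for some initial state its noise-free output is bounded by $c'_{\mathbf S}(d+1)^n\delta$ on $[0,d]$.*

**Proof.** See Appendix A. ∎

Let $c_{\mathbf S}$ be the largest, over the rows of $N$, of the sum of the absolute values of all coefficients in that row. By (1), each input coordinate of an ambiguity satisfies $|p(\sigma)v(k)|\le2c_{\mathbf S}\eta$ for $0\le k\le d-n$.

### 3.2 Recurrences forced by integrality

For a scalar integer sequence $v$ and a length $\ell$, define the rows
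$$
\mathbf v_i=(v(i),\dots,v(i+\ell-1)).
$$
Let $V_r$ be the $r$-dimensional volume spanned by $\mathbf v_0,\dots,\mathbf v_{r-1}$. Its square is a Gram determinant, and hence an integer.

**Lemma 2.** *(a) Let $f$ be a monic real polynomial of degree $s\le r$. Suppose that $|v(k)|\le X$ for $0\le k\le \ell+r-2$ and $|f(\sigma)v(k)|\le\delta$ for $0\le k\le\ell+r-s-2$. Then*
$$V_r\le(X\sqrt\ell)^s(\delta\sqrt\ell)^{r-s}.$$

*(b) Let $Q$ be a primitive integer polynomial of degree $r$, where $1\le r<\ell$. If $Q(\sigma)v(k)=0$ for $0\le k<\ell$ and $V_r\ne0$, then*
$$V_r\ge M(Q)^{\ell-r}.$$

**Proof.** See Appendix B. ∎

**Lemma 3.** *Let $h\ge n$, $\ell\ge h+n$ and $\theta=\delta\sqrt\ell\le1$, and suppose that*
$$
(q\sqrt\ell)^n\,\theta^{\,h+1-n}<1. \tag{2}
$$
*Let $v$ be an integer sequence on $[0,\ell+h+n-1]$ with $|v|\le q$, $\mathbf v_0\ne0$, and $|p(\sigma)v(k)|\le\delta$ for $0\le k<\ell+h$. Then there is a primitive integer polynomial $Q$ of degree $r\in[1,h]$ such that*
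$$
V_r\ne0,\qquad Q(\sigma)v(k)=0\ \ (0\le k<\ell),\qquad M(Q)^{\ell-r}\le(q\sqrt\ell)^n. \tag{3}
$$

**Proof.** Lemma 2(a) with $f=p$ gives $V_{h+1}\le(q\sqrt\ell)^\nu\theta^{h+1-\nu}$. This is less than $1$ by (2), because $\nu\le n$ and $\theta\le1\le q\sqrt\ell$. Since $V_{h+1}^2$ is an integer, it vanishes.

Let $r$ be the least index for which $\mathbf v_0,\dots,\mathbf v_r$ are dependent. Then $1\le r\le h$ and $V_r\ne0$. The dependence has rational coefficients, and after scaling it defines a primitive $Q$ of degree $r$ with $Q(\sigma)v(k)=0$ for $k<\ell$.

Finally, $V_r\le(q\sqrt\ell)^n$. This follows from Hadamard's inequality if $r\le\nu$, and from Lemma 2(a) otherwise. Lemma 2(b) completes the proof. ∎

### 3.3 A delay bound for arbitrary zero locations

Let $\kappa_h$ be the minimum of $1$ and of the values $|p(\zeta)|$, where $\zeta$ is $0$ or a root of unity of algebraic degree at most $h$. There are finitely many such $\zeta$, so Assumption 1 gives $\kappa_h>0$.

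**Theorem 1.** *Let Assumption 1 hold. Let $h\ge n$, $\ell\ge h+n$ and $\theta=2c_{\mathbf S}\eta\sqrt\ell$. Suppose that (2) holds and that*
$$
\theta<\kappa_h,\qquad (\ell-h)\mu_h>n\log(q\sqrt\ell). \tag{4}
$$
*Then $y(0),\dots,y(\ell+h+n-1)$ determine $u(0),\dots,u(\ell-1)$. In particular, $d(\mathbf S,q,\eta)<\ell+h+n$. The state $x(0)$ is determined exactly if $\eta=0$, and otherwise to within $\eta$ times a constant depending on $\mathbf S$.*

**Proof.** Suppose that there is an ambiguity at some time $k_0<\ell$. One of its input coordinates $v$ satisfies the hypotheses of Lemma 3 with $\delta=2c_{\mathbf S}\eta$. Let $Q$ and $r$ be as in (3).

If $M(Q)>1$, then some irreducible factor of $Q$ has measure above $1$, so $\log M(Q)\ge\mu_h$. Now (3) contradicts the second inequality in (4).

If $M(Q)=1$, then by (F2) each root $\beta_1,\dots,\beta_r$ of $Q$ is $0$ or a root of unity of degree at most $h$. Put $\mathbf h_i=(v(i),\dots,v(i+r-1))$. Then $\mathbf h_{i+1}=\mathbf h_i\Gamma$ for $i<\ell$, where $\Gamma$ is a companion matrix of $Q$.

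Let $H$ be the integer matrix with rows $\mathbf h_0,\dots,\mathbf h_{r-1}$. The recurrence expresses each $\mathbf v_i$, $i<r$, as the same linear function of $\mathbf h_i$. Hence $V_r\ne0$ implies $|\det H|\ge1$. Since $r-1+\nu\le\ell$, the $(i,j)$ entry of $Hp(\Gamma)$ is $p(\sigma)v(i+j)$, with indices starting at $0$. Hadamard's inequality gives
$$
\kappa_h^r\le\prod_{j=1}^r|p(\beta_j)|\le|\det(Hp(\Gamma))|\le(\delta\sqrt r)^r\le\theta^r .
$$
This contradicts the first inequality in (4).

Thus the first $\ell\ge n$ inputs are determined. The statement about $x(0)$ follows from observability. ∎

**Corollary 1.** *Let Assumption 1 hold.*

*(a) With $a=n/\mu_n$ and an absolute constant $K$, for every $q\ge1$,*
$$
d(\mathbf S,q,0)\le4n+a\log(aq^2)\le Kn(\log3n)^3\log(2nq).
$$

*(b) Suppose that $\kappa_h\ge c_0h^{-\tau}$ for all $h$, where $c_0>0$ and $\tau\ge0$. If $\eta\le(\log q)^{-\tau-1}$, then as $q\to\infty$,*
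$$
d(\mathbf S,q,\eta)\le(1+o(1))\frac{n\log q}{\mu_{\lceil\log q\rceil}}=O\big(n\log q\,(\log\log q)^3\big).
$$

**Proof.** (a) Take $h=n$ and $\ell=\lceil2n+a\log(aq^2)\rceil$. Since $\theta=0$, only the second inequality in (4) needs checking. From $\log(\ell/a)<\ell/a$ we obtain
$$
n+a\log(q\sqrt\ell)<n+\tfrac a2\log(aq^2)+\tfrac\ell2\le\ell,
$$
which is that inequality. The last bound follows from (F4).

(b) Fix $\gamma>0$ and take
$$
h=\big\lceil\log q/\sqrt{\log\log q}\,\big\rceil,\qquad \ell=\big\lceil(1+\gamma)n\log q/\mu_{\lceil\log q\rceil}\big\rceil .
$$
By (F4), $\ell=(\log q)^{1+o(1)}$, so $\theta\le(\log q)^{-\tau-1/2+o(1)}$. For large $q$ this gives $\theta<\kappa_h$ and $\theta^{h+1-n}\le q^{-\sqrt{\log\log q}/3}$, and hence (2). Also,
$$(\ell-h)\mu_h\ge(1+\gamma)n\log q-h>n\log(q\sqrt\ell).$$
Since $h=o(\log q)$ and $\gamma$ is arbitrary, the claim follows. ∎

The hypothesis of (b) holds with $\tau=0$ if no zero lies on the unit circle. It holds for some $\tau$ if no zero on the circle has an argument equal to $2\pi$ times a Liouville number. This is because a root of unity of degree at most $h$ has order at most $2h^2$.

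The long delay is needed only once. By (1), $u(k+\nu)$ differs by at most $c_{\mathbf S}\eta$ in each coordinate from
$$
N(\sigma)y(k)-\sum_{i<\nu}p_i\,u(k+i), \tag{5}
$$
where $p_i$ are the coefficients of $p$. Condition (4) implies $c_{\mathbf S}\eta<1/2$. Rounding (5), as in ordinary decision feedback, therefore recovers every later input with delay $n-\nu$. Table 1 summarizes the scheme. We make no claim that its search step is efficient.

**Table 1.** Exact reconstruction of a quantized input.

| Step | Operation |
|---|---|
| 1 | Compute $p$ and $N$. Choose $h$ and $\ell$ satisfying the hypotheses of Theorem 1. |
| 2 | Find an admissible input and an initial state that reproduce $y(0),\dots,y(\ell+h+n-1)$ to within $\eta$. |
| 3 | Keep the first $\ell$ inputs. Estimate the state from these inputs and the outputs. |
| 4 | Obtain each subsequent input by rounding (5). |

## 4 The Delay per Bit

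We now turn to Problem 2. For an algebraic zero $\alpha$ of $\mathbf S$, let $s(\alpha)$ be the number of its distinct conjugates that are zeros of $\mathbf S$, including $\alpha$ itself. Let $t(\alpha)=\deg\alpha-s(\alpha)$.

The next result constructs long ambiguities. The conjugates that are zeros carry large amplitudes, and the remaining conjugates are hidden in the noise.

**Proposition 1.** *Let $m=1$, let Assumption 1(i),(ii) hold, and let $\alpha\ne0$ be an algebraic zero. There is a constant $K=K(\mathbf S,\alpha)$ such that, if $d\ge n$, $0\le\eta\le1$ and*
$$
q^{s(\alpha)}\Big(\frac{\eta}{(d+1)^n}\Big)^{t(\alpha)}\ge K\,M(\alpha)^d, \tag{6}
$$
*then for every $k_0\in[0,d]$ there is an ambiguity on $[0,d]$ at time $k_0$.*

**Proof.** See Appendix C. ∎

Since $k_0$ is arbitrary, no division of the window into past and future samples avoids this bound.

For $0<\varepsilon\le\infty$, define
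$$
R_\varepsilon(\mathbf S)=\max\Big\{0,\ \max_\alpha\frac{s(\alpha)-\varepsilon\,t(\alpha)}{\log M(\alpha)}\Big\}, \tag{7}
$$
where $\alpha$ runs over the algebraic zeros. The value is $0$ if there are none. The case $\varepsilon=\infty$ means $\eta=0$, with the convention $\infty\cdot0=0$.

**Theorem 2.** *Let Assumption 1 hold and let $0<\varepsilon\le\infty$. Then*
$$
\limsup_{q\to\infty}\frac{d(\mathbf S,q,q^{-\varepsilon})}{\log q}\le R_\varepsilon(\mathbf S).
$$
*If $m=1$, the limit exists and equals $R_\varepsilon(\mathbf S)$.*

**Proof.** See Appendix D. ∎

**Remark 1.** If the system matrices are rational, every conjugate of a zero is a zero. The rate is then independent of $\varepsilon$. It equals the largest value of $\deg Q/\log M(Q)$ over the primitive irreducible integer factors $Q$ of $p$.

**Remark 2.** Assumption 1(iii) cannot be dropped. If $m=1$ and $\alpha\in\{0,1,-1\}$ is a zero, then Lemma 1(b) applied to $v(k)=\alpha^k$ shows that $d=\infty$ for every $q$. If some other root of unity is a zero, then (6) with $M(\alpha)=1$ shows that $d/\log q\to\infty$ for all sufficiently small $\varepsilon$.

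## 5 Worst-Case Systems and Lehmer's Problem

For a real polynomial $f$ of degree $n$ with $f(0)\ne0$, let $\mathbf S_f$ be a minimal realization of the FIR system $f(z)/z^n$. It has order $n$, and its zeros are the roots of $f$.

**Theorem 3.** *All systems in this statement satisfy Assumption 1.*

*(a) Every system of order $n$ has $R_\varepsilon(\mathbf S)\le n/\mu$, where $n/0=\infty$. The supremum of $R_\varepsilon(\mathbf S_f)$ over $\varepsilon>0$ and $\deg f=n$ equals $n/\mu$ if $n$ is even. For every $n$ it is at least $n/\log\lambda_L=4.2692\ldots n$.*

*(b) The following statements are equivalent.*

1. *Lehmer's conjecture is true.*
2. *There is an absolute constant $K$ such that $d(\mathbf S,q,0)\le Kn\log(2nq)$ for all $n$, all $q$ and all square systems of order $n$.*
3. *The rate $R_\varepsilon(\mathbf S)$ is bounded over all $\varepsilon>0$ and all single-input systems of order two.*

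**Proof.** (a) The upper bound follows from (7) and $s(\alpha)\le n$.

For the lower bounds, let $\alpha$ be algebraic, nonzero and not a root of unity, with minimal polynomial $Q$. For each $j$ choose $\beta_j$ with $\beta_j^j=\alpha$. The minimal polynomial of $\beta_j$ divides $Q(z^j)$, so $M(\beta_j)\le M(\alpha)$. The numbers $\beta_j$ are distinct, because $\alpha$ is not a root of unity. By (F2), some $\beta_j$ has degree at least $n$.

If $n$ is even, we can choose $n$ conjugates of $\beta_j$ that form a set closed under complex conjugation. Let $f$ be the real monic polynomial with these roots. By (7),
$$
\lim_{\varepsilon\to0}R_\varepsilon(\mathbf S_f)=\frac{n}{\log M(\beta_j)}\ge\frac n{\log M(\alpha)} .
$$
Taking the supremum over $\alpha$ proves the claim for even $n$. If $\alpha=\lambda_L$, we may take $\beta_j$ real, and then the choice of conjugates is also possible for odd $n$.

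(b) Statement 1 implies statement 2 by Corollary 1(a), since $a\le n/\mu$. Conversely, apply statement 2 to $\mathbf S_Q$, where $Q$ is as above and has degree $n$. Theorem 2 gives $n/\log M(\alpha)\le Kn$, so $\mu\ge1/K$. Statements 1 and 3 are equivalent by part (a) with $n=2$. ∎

Without noise, the three types of zeros considered in [1] lead to different constants.

**Theorem 4.** *Let Assumption 1 hold.*

*(a) If all zeros lie in $|z|>1$, or all lie in $|z|<1$, then $R_\infty(\mathbf S)\le n$. Equality holds for $\mathbf S_f$ with $f=z^n-2$ or $f=2z^n-1$.*

*(b) If no product of two zeros, equal or distinct, is $1$, then*
$$R_\infty(\mathbf S)\le n/\log\lambda_S=2.4649\ldots n.$$
*If $3\mid n$, equality holds for $\mathbf S_f$ with $f=z^n-z^{n/3}-1$.*

*(c) If $10\mid n$ and $f=L(z^{n/10})$, then for an absolute constant $K$ and all $q\ge1$,*
$$
d(\mathbf S_f,q,0)\ge n\Big(\frac{\log q}{\log\lambda_L}-K\Big).
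$$

**Proof.** Only zeros with $t(\alpha)=0$ contribute to $R_\infty$, and these have degree at most $n$.

(a) Let $Q$ be the minimal polynomial of such a zero. Then $M(\alpha)$ is the absolute value of the constant coefficient of $Q$ in the first case, and of the leading coefficient in the second. It is thus an integer greater than $1$. The two examples are irreducible by Eisenstein's criterion and have measure $2$.

(b) The upper bound follows from (F5). With $j=n/3$, the roots of the example have moduli $\lambda_S^{1/j}$ and $\lambda_S^{-1/(2j)}$, so it satisfies the hypotheses. Over its irreducible factors $Q$, the degrees sum to $n$ and the values $\log M(Q)$ sum to $\log\lambda_S$. Some factor therefore has $\deg Q/\log M(Q)\ge n/\log\lambda_S$.

(c) Put $j=n/10$. No root of $L(z^j)$ is $0$ or a root of unity. Apply Proposition 1 to $\mathbf S_L$ with $s=10$, $t=0$ and $\eta=0$. Condition (6) holds for $d_1=\lfloor10\log q/\log\lambda_L-K_1\rfloor$, where $K_1$ is absolute. If $d_1<10$, the claim is trivial for large $K$.

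Otherwise, Proposition 1 and (1) give an integer sequence $v$ on $[0,d_1]$ with $|v|\le q$ and $v(0)\ne0$ that is annihilated by $L(\sigma)$. Insert $j-1$ zeros between consecutive samples. The new sequence on $[0,jd_1]$ is annihilated by $L(\sigma^j)$. By Lemma 1(b) it is the input of an ambiguity, so $d(\mathbf S_f,q,0)>jd_1$. ∎

**Remark 3.** These lower bounds do not depend on artificial initial states. After $n$ steps, the state of $\mathbf S_f$ is a function of the last $n$ inputs. Taking $k_0=n$ in Proposition 1 and discarding the first $n$ samples therefore gives two indistinguishable experiments whose initial states were both produced by admissible inputs. The window is shorter by $n$, which does not change the rates.

## 6 Case Studies

**Case I.** The first example of [1] is
$$G(z)=\frac{(z-1.5)(z-0.5)}{z^2}.$$
Here $M(3/2)=3$ and $M(1/2)=2$. The rate is thus exactly one step per bit for every $\varepsilon$, and it is set by the MP zero. For $q=2^b-1$, the sequence $2^{b-1},2^{b-2},\dots,1$ is the input of an ambiguity. The fourth example of [1] has a zero at $-1$, so its delay is infinite by Remark 2.

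**Case II.** Consider the notch filter
$$G(z)=\frac{z^2-2z\cos\varphi+1}{z^2}.$$
No delay suffices for real-valued inputs, since the filter blocks $\cos k\varphi$. For quantized inputs, Theorem 2 gives the following rates.

| Zeros | Delay per bit |
|---|---|
| $e^{\pm i}$, which are transcendental | $0$ |
| $(3\pm4i)/5$ | $2/\log5=0.861\ldots$ |
| a complex pair of roots of $L$ | $\max(0,2-8\varepsilon)/\log\lambda_L$ |

The last rate tends to $8.538\ldots$ as $\varepsilon\to0$. The three filters all have their zeros on the unit circle, yet their delays grow at different rates.

**Case III.** Let $q=1$ and $f=z^3-z-1$. The sequence
$$
-1,\ 0,\ 1,\ -1,\ 1,\ 0,\ 0,\ 1,\ 0,\ 1,\ 1,\ 1
$$
satisfies $v(k+3)=v(k+1)+v(k)$, so $d(\mathbf S_f,1,0)\ge12$. Inserting $j-1$ zeros after each sample gives $d\ge4n$ for $f=z^{3j}-z^j-1$, where $n=3j$. Thus even an on–off input can require a delay of four times the order.

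## 7 Conclusion

We have shown that quantized inputs of a minimal invertible square system can be recovered exactly from an unknown initial state, provided that no zero is $0$ or a root of unity and the noise is small enough. For single-input systems, formula (7) gives the limiting delay per bit. Whether this rate is at most a constant times the order for all such systems is exactly Lehmer's problem, and any valid constant exceeds $4.269$.

Several questions remain open. For multi-input systems, (7) is only an upper bound, because it ignores the zero directions. For binary inputs, our upper and lower bounds differ by a factor of order $\log n$ even if Lehmer's conjecture holds. Our results for growing $q$ also require the noise to tend to zero relative to the quantization step.

## References

[1] E. Naderi and K. Khorasani, "Inversion-based output tracking and unknown input reconstruction of square discrete-time linear systems," arXiv:1606.06215.

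[2] M. K. Sain and J. L. Massey, "Invertibility of linear time-invariant dynamical systems," *IEEE Trans. Automat. Control*, vol. 14, 1969.

[3] P. J. Moylan, "Stable inversion of linear systems," *IEEE Trans. Automat. Control*, vol. 22, 1977.

[4] Q. Zou and S. Devasia, "Preview-based stable-inversion for output tracking of linear systems," *J. Dyn. Syst. Meas. Control*, vol. 121, 1999.

[5] G. Marro and E. Zattoni, "Unknown-state, unknown-input reconstruction in discrete-time nonminimum-phase systems: Geometric methods," *Automatica*, vol. 46, 2010.

[6] S. Sanjeevini and D. S. Bernstein, "Minimal-delay FIR delayed left inverses for systems with zero nonzero zeros," *Systems Control Lett.*, 2019.

[7] E. Breukelman and H. Sandberg, "A periodic fundamental lemma and exact input reconstruction," arXiv:2612.18256.

[8] N. Dubbini, B. Piccoli and A. Bicchi, "Left invertibility of discrete-time output-quantized systems: the linear case with finite inputs," arXiv:1103.4039.

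[9] N. Dubbini, M. Monge and A. Bicchi, "Left invertibility of I/O quantized linear systems in dimension 1: a number theoretic approach," arXiv:0911.0768.

[10] N. Dubbini and M. Monge, "An equivalent of Kronecker's theorem for powers of an algebraic number and structure of linear recurrences of fixed length," arXiv:0910.5182.

[11] C. Pisot, "La répartition modulo 1 et les nombres algébriques," *Ann. Scuola Norm. Sup. Pisa*, ser. 2, vol. 7, 1938.

[12] S. Akiyama, J.-H. Evertse and A. Pethő, "On nearly linear recurrence sequences," arXiv:1608.00024.

[13] D. S. Silver and S. G. Williams, "Lehmer's question, knots and surface dynamics," arXiv:math/0509068.

[14] D. H. Lehmer, "Factorization of certain cyclotomic functions," *Ann. of Math.*, vol. 34, 1933.

[15] E. Dobrowolski, "On a question of Lehmer and the number of irreducible factors of a polynomial," *Acta Arith.*, vol. 34, 1979.

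[16] C. J. Smyth, "On the product of the conjugates outside the unit circle of an algebraic integer," *Bull. London Math. Soc.*, vol. 3, 1971.

[17] E. Bombieri and W. Gubler, *Heights in Diophantine Geometry*, Cambridge University Press, 2006.

## A Proof of Lemma 1

(a) A noise-free trajectory satisfies
$$P(\sigma)\begin{bmatrix}x\\ v\end{bmatrix}(k)=\begin{bmatrix}0\\ e(k)\end{bmatrix},\qquad 0\le k\le d.$$
The entries of $\operatorname{adj}P$ have degree at most $n$, so we may apply $\operatorname{adj}P(\sigma)$ at the times $k\le d-n$. Write $\det P=b_0p$. The last $m$ rows give (1), with $N$ equal to the lower right block of $b_0^{-1}\operatorname{adj}P$.

(b) For $m=1$ that block is $\chi/b_0$, where $\chi(z)=\det(zI-A)$. Every noise-free output for the input $v$ therefore solves
$$
\chi(\sigma)e(k)=b_0\,p(\sigma)v(k),\qquad0\le k\le d-n. \tag{8}
$$
A first-order equation $(\sigma-\lambda)e=f$ on at most $d+1$ points has a solution with $\max|e|\le(d+1)\max|f|$. To obtain it, start from $0$ at the left end if $|\lambda|\le1$, and from $0$ at the right end otherwise. Apply this to the $n$ linear factors of $\chi$ and take real parts. The result is a real solution $e$ of (8) bounded by $|b_0|(d+1)^n\delta$.

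By observability, some initial state makes the first $n$ outputs equal to $e(0),\dots,e(n-1)$. By (8), the output then equals $e$ on all of $[0,d]$. ∎

## B Proof of Lemma 2

(a) For $i\ge s$, replace $\mathbf v_i$ by $\sum_{j=0}^sf_j\mathbf v_{i-s+j}$. Since $f$ is monic, this transformation is triangular with unit diagonal and preserves the volume. The first $s$ rows have norm at most $X\sqrt\ell$, and the new rows have norm at most $\delta\sqrt\ell$. Hadamard's inequality gives the claim.

(b) Let $T$ be the $(\ell-r)\times\ell$ matrix whose rows are the coefficient vectors of $Q,zQ,\dots,z^{\ell-r-1}Q$. The vectors $\mathbf v_0,\dots,\mathbf v_{r-1}$ are independent elements of the rank-$r$ lattice $\mathcal L=\mathbb Z^\ell\cap\ker T$. Hence $V_r\ge\operatorname{covol}\mathcal L$.

Since $Q$ is primitive, $T$ has full row rank modulo every prime. It therefore maps $\mathbb Z^\ell$ onto $\mathbb Z^{\ell-r}$. Integer preimages of the standard basis vectors, together with a basis of $\mathcal L$, form a basis of $\mathbb Z^\ell$. The orthogonal projections of these preimages onto the row space of $T$ are the columns of $T^T(TT^T)^{-1}$, whose Gram matrix is $(TT^T)^{-1}$. Since $\mathbb Z^\ell$ has covolume $1$, it follows that
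$$
\operatorname{covol}\mathcal L=\sqrt{\det(TT^T)}.
$$

Now apply Gram–Schmidt orthogonalization to the rows of $T$. Each resulting vector is the coefficient vector of $QF$ for some monic real polynomial $F$. By (F1), its norm is at least $M(QF)\ge M(Q)$. Thus $\sqrt{\det(TT^T)}\ge M(Q)^{\ell-r}$. ∎

## C Proof of Proposition 1

Let $\alpha_1,\dots,\alpha_g$ be the conjugates of $\alpha$, and let $a_0>0$ be the leading coefficient of its minimal polynomial $Q$. Consider the real $g$-dimensional space of sequences
$$
v(k)=\sum_{j=1}^g\gamma_j\alpha_j^k,
$$
where complex conjugate roots carry complex conjugate coefficients. The sequences with $v(0),\dots,v(g-1)\in\mathbb Z$ form a lattice $\mathcal L_0$. We normalize volume so that $\mathcal L_0$ has covolume $1$.

Let $\mathcal L\subset\mathcal L_0$ consist of the sequences that are integer valued for $k<d+g$. If $g$ consecutive values are integers, then $Q(\sigma)v=0$ puts the next value in $a_0^{-1}\mathbb Z$. Requiring that value to be an integer costs an index of at most $a_0$. Hence $\operatorname{covol}\mathcal L\le a_0^d$.

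Put $X_j=q/g$ if $\alpha_j$ is a zero of $\mathbf S$, and $X_j=\eta/(K_1(d+1)^n)$ otherwise. Here $K_1\ge g$ is a constant to be fixed below. The inequalities
$$
|\gamma_j|\le X_j\max(1,|\alpha_j|)^{-(d+g)},\qquad j=1,\dots,g,
$$
define a compact symmetric convex set. It is a product of intervals and discs, and its volume is
$$c_\alpha\,(M(\alpha)/a_0)^{-(d+g)}\prod_jX_j,$$
where $c_\alpha>0$ depends only on $\alpha$. The ratio of this volume to $\operatorname{covol}\mathcal L$ is at least $c_\alpha M(\alpha)^{-(d+g)}\prod_jX_j$. Under (6), this ratio is at least $2^g$ if $K$ is large enough in terms of $K_1$ and $\alpha$. By (F3), the set contains a nonzero $v\in\mathcal L$.

For $k<d+g$ we have $|v(k)|\le\sum_jX_j\le q$. Moreover,
$$
p(\sigma)v(k)=\sum_j\gamma_jp(\alpha_j)\alpha_j^k,
$$
and the terms that belong to zeros of $\mathbf S$ vanish. Fix $K_1$, depending only on $\mathbf S$ and $\alpha$, so large that the remaining terms give
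$$
|p(\sigma)v(k)|\le\frac{\eta}{c'_{\mathbf S}(d+1)^n},\qquad k<d+g .
$$

The $\alpha_j$ are distinct and nonzero, so $v$ cannot vanish at $g$ consecutive times. Choose $i\in[0,g-1]$ with $v(k_0+i)\ne0$. Lemma 1(b), applied to $k\mapsto v(k+i)$ on $[0,d]$, gives the required ambiguity. ∎

## D Proof of Theorem 2

*Lower bound for $m=1$.* There is nothing to prove if $R_\varepsilon(\mathbf S)=0$. Otherwise, let $\alpha$ attain the maximum in (7), fix $0<\rho<R_\varepsilon(\mathbf S)$, and put $d=\lfloor\rho\log q\rfloor$. The left side of (6) is $q^{s(\alpha)-\varepsilon t(\alpha)+o(1)}$, while $M(\alpha)^d\le q^{\rho\log M(\alpha)}$. Thus (6) holds for large $q$, and the delay exceeds $d$.

*Upper bound.* Fix $\rho>R_\varepsilon(\mathbf S)$, and fix $h\ge n$ with $\varepsilon(h+1-n)>n$. Put
$$\ell=\lceil\rho\log q\rceil,\qquad \delta=2c_{\mathbf S}q^{-\varepsilon}.$$
For large $q$, we have $\ell\ge h+n$ and $\delta\sqrt\ell\le1$, and (2) holds. Suppose that, for arbitrarily large $q$, there is an ambiguity on $[0,\ell+h+n-1]$ at time $0$. Apply Lemma 3 to an input coordinate $v$ with $v(0)\ne0$.

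The resulting polynomial $Q$ has degree $r\le h$, and (3) gives $\log M(Q)\le n/\rho+o(1)$. By (F2), we may pass to a subsequence of values of $q$ along which $Q$ is fixed. Below, $K$ denotes constants independent of $q$.

Write $Q=Q_1Q_2$ over $\mathbb Z$, where $Q_1$ is primitive and irreducible of degree $g\ge1$. Put $v'=Q_2(\sigma)v$. This is an integer sequence with $|v'|\le Kq$, and $Q_1(\sigma)v'(k)=0$ for $k<\ell$.

The first $g$ rows of $v'$ are the combinations of $\mathbf v_0,\dots,\mathbf v_{r-1}$ given by the coefficients of $Q_2,zQ_2,\dots,z^{g-1}Q_2$. They are therefore independent. A solution of the recurrence $Q_1$ is determined by its first $g$ entries. Hence, for large $q$, these rows remain independent when shortened to length $\ell'=\ell-h-n$.

Let $f$ be the monic greatest common divisor of $p$ and $Q_1$ in $\mathbb R[z]$, and let $s=\deg f$. Since $Q_1$ has simple roots, $s$ is the number of its roots that are zeros of $\mathbf S$. Write $f=F_1p+F_2Q_1$ with $\deg F_1<g$ and $\deg F_2\le n$. Then
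$$
f(\sigma)v'=(F_1Q_2)(\sigma)\,p(\sigma)v+F_2(\sigma)\,Q(\sigma)v .
$$
For $k<\ell-n$ the last term vanishes. The first is at most $K\delta$ in absolute value, because $\deg(F_1Q_2)<h$. Both parts of Lemma 2 now apply to the shortened rows, and they give
$$
M(Q_1)^{\ell'-g}\le\big(Kq\sqrt{\ell'}\big)^s\big(K\delta\sqrt{\ell'}\big)^{g-s}.
$$
If $\varepsilon=\infty$, then $\delta=0$ and this forces $s=g$. In all cases, taking logarithms and dividing by $\log q$ gives, in the limit,
$$
\rho\log M(Q_1)\le s-\varepsilon(g-s). \tag{9}
$$

If $s=0$, the right side of (9) is negative, which is impossible. If $s\ge1$, then a root $\alpha$ of $Q_1$ is a zero of $\mathbf S$ with $s(\alpha)=s$ and $t(\alpha)=g-s$. Assumption 1 and (F2) give $M(\alpha)>1$, so (9) implies $\rho\le R_\varepsilon(\mathbf S)$. This is again a contradiction.

Hence $d(\mathbf S,q,q^{-\varepsilon})<\lceil\rho\log q\rceil+h+n$ for all large $q$. Letting $\rho$ decrease to $R_\varepsilon(\mathbf S)$ completes the proof. ∎
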